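# A Square-Root Law for Probabilistic Suppression in a Peer-to-Peer Swarm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rarest-First with Probabilistic Mode-Suppression (RFwPMS) stabilizes a swarm of non-persistent peers by sharing the most abundant pieces with a probability that is exponentially small in the mismatch $m$ between chunk-counts. We ask how much suppression stability actually requires. We work in the single-swarm model with one-way random contacts, $K\ge2$ pieces, seed rate $U$, peer rate $\mu$, and empty peers arriving at rate $\lambda$.

For RFwPMS, the critical decay of the sharing probability is $m^{-1/2}$. Faster decay gives stability and bounded expected sojourn time at all arrival-rates, and slower decay gives instability for every $\lambda>U$. More generally, any state-dependent policy that completes every useful contact with probability at least $\sigma/\sqrt N$, for large populations $N$, is unstable when $\lambda-K(K-1)\lambda^2/(2\mu\sigma^2)>U$. A per-piece version of RFwPMS with sharing probability $\min\{1,\sigma/\sqrt m\}$ is stable under the reverse strict inequality. The critical constant for stability at all arrival-rates is therefore $\sqrt{2K(K-1)U/\mu}$. Above this constant, both versions are stable at low and at high arrival-rates, and unstable on an interval in between.

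**Index Terms.** P2P File-Sharing, Rarest-First, Mode-Suppression, Missing-Piece Syndrome, Foster-Lyapunov Theorem.

## I. Introduction

Suppose that a seed distributes a file of $K$ pieces to peers who arrive with nothing, contact each other at random, and leave as soon as they hold the whole file. Call a contact *useful* if the uploader has a piece that the other peer lacks. Hajek and Zhu [2] proved that completing every useful contact makes the network unstable once the arrival-rate exceeds the seed's upload rate. Almost all peers end up in a *one-club*, holding every piece but one, and the few who obtain that piece leave before they can spread it.

A policy that is stable at all arrival-rates must therefore refuse some useful contacts. Khan, Moharrami and Subramanian [1] designed RFwPMS to keep such refusals rare. It follows rarest-first, except that a most abundant piece is transferred only with a probability $\zeta$, called the *sharing factor*. In a single swarm their choice is $\zeta=\exp(-m/(\beta K))$, where $m$ is the gap between the largest and smallest chunk-counts.

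Thus $\zeta\equiv1$ fails and exponential decay succeeds. We study two questions about the range in between.

- How slowly may the sharing factor decay?
- Among all policies that are stable at every arrival-rate, what is the largest success probability that can be guaranteed to every useful contact?

### A. Related Work

- Hajek and Zhu [2] proved instability for all work-conserving policies. Zhu and Hajek [3] showed that a short stay after completion removes it. We borrow from these papers the division into one-club, young and infected peers, and the branching picture of how the missing piece spreads.

- Norros, Reittu and Eirola [4] and Oğuz, Anantharam and Norros [5] obtained stability by sampling several peers before a download.

- Bilgen and Wagner [6] introduced group suppression and proved it stable for two pieces. Reddyvari, Parag and Shakkottai [7] proved stability and scalability of mode-suppression, also with a threshold. These policies forbid certain useful transfers outright.

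- Khan, Moharrami and Subramanian [1] proved that RFwPMS with an exponential sharing factor is stable in a multi-swarm model with tit-for-tat. They also proved scalability for one swarm, under an additional assumption on tit-for-tat contacts. A footnote of [1] mentions, without analysis, suppressing each piece according to its excess over the smallest chunk-count. Our per-piece policy follows that suggestion.

- De Souza e Silva, Leão, Menasché and Towsley [8] proposed slowing the uploads of nearly complete peers by a constant factor, so that holders of the rare piece stay longer. With a seed that favors the most deprived peers, their approximate queueing model predicts a larger but finite throughput. The same mechanism operates here, with a uniformly sampling seed and a slowdown that grows with the mismatch.

We know of no earlier work that determines how much suppression is necessary.

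### B. Contributions

All results concern the single-swarm model with one-way contacts described in Section II.

a) We extend the instability theorem of [2] to policies that complete each useful contact with probability as low as $\sigma/\sqrt N$, for an explicit range of arrival-rates (Theorem 1).

b) We prove that RFwPMS is stable and scalable when its sharing factor is eventually below a small multiple of $m^{-1/2}$ (Theorem 2). By a), the exponent is optimal for every $K$.

c) We show that a per-piece version of RFwPMS matches the bound in a), apart from the case of equality (Theorem 3). This gives the optimal constant over all state-dependent policies. For $K=2$, this version is RFwPMS itself.

d) We deduce that raising the arrival-rate can stabilize an unstable swarm (Corollaries 2 and 3).

### C. Organization

Section II gives the model. Section III treats instability, Section IV treats RFwPMS, and Section V treats its per-piece version. Section VI combines the theorems and Section VII concludes. The rate estimates and the final case analysis are in the appendices.

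### D. Notation

We write $[K]=\{1,\dots,K\}$ and $u^+=\max\{u,0\}$. The drift of a function $V$ is $QV(\mathbf x)=\sum_{\mathbf y\neq\mathbf x}q(\mathbf x,\mathbf y)(V(\mathbf y)-V(\mathbf x))$. Throughout,

$$\kappa=\frac{K(K-1)}2,\qquad G_\sigma(\lambda)=\lambda-\frac{\kappa\lambda^2}{\mu\sigma^2},\qquad \sigma_*=\sqrt{\frac{2K(K-1)U}{\mu}},$$

with $G_\infty(\lambda)=\lambda$.

## II. System Model

### A. Key Model Assumptions

We use the single-swarm model of [1] with one optimistic-unchoke link per peer and no tit-for-tat links. This is essentially the model of [2].

The file has $K\ge2$ pieces. Empty peers arrive as a Poisson process of rate $\lambda>0$ and leave on receiving their last piece. A permanent seed holds the whole file and contacts a uniformly chosen peer at rate $U>0$. Each peer contacts a uniformly chosen other peer at rate $\mu>0$. All clocks are independent. In a contact, the initiator uploads at most one piece, instantaneously.

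### B. State Description

The state $\mathbf x$ lists, for each $S\subsetneq[K]$, the number of peers holding exactly $S$. The population is $N$. The **chunk-count** $c_i$ is the number of peers holding piece $i$, and its **deficit** is $d_i=N-c_i$. Put

$$a=\min_i c_i,\qquad m=\max_i c_i-a,\qquad d=\min_i d_i,\qquad D=\sum_i d_i .$$

We call $m$ the **mismatch**. Note that $N\le D\le KN$. An arrival raises every deficit by one. A download of piece $j$ lowers $d_j$ by one and leaves the other deficits unchanged, whether or not the peer departs.

### C. Piece-Selection Policies

A **policy** assigns to each state and each useful contact a probability distribution on the useful pieces together with the outcome "no transfer".

**Definition 1.** The **acceptance floor** $w(n)$ of a policy is the smallest probability of a transfer, over all useful contacts in all states with $N=n$.

**Definition 2.** A **sharing factor** is a non-increasing function $\zeta:\mathbb Z_+\to[0,1]$ with $\zeta(0)=1$. Both policies below select a useful piece $j$ of smallest chunk-count, breaking ties uniformly.

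- **RFwPMS** [1] transfers $j$ with probability $\zeta(m)$ if $c_j=\max_ic_i$, and with probability one otherwise.
- **RFwPSS** (Rarest-First with Probabilistic Surplus-Suppression) transfers $j$ with probability $\zeta(c_j-a)$.

The two policies coincide for $K=2$, and both have $w(n)\ge\zeta(n)$. Under either, the seed can empty the network from any state. The chain is therefore irreducible on the states reachable from the empty state, and **stable** means positive recurrent there. We call a policy **unstable** if, from every initial state, $N(t)\to\infty$ with positive probability.

### D. Bounds on Transition Rates

A peer lacking piece $i$ is contacted by the seed or by a holder of $i$ at rate $\Gamma_i=U/N+\mu c_i/(N-1)$, where the second term is zero if $N=1$. Hence

$$\frac{U+\mu c_i}{N}\le\Gamma_i\le\min\left\{\frac{U+2\mu c_i}{N},\ \frac{U+\mu c_i}{d_i}\right\}.\tag{1}$$

Let $r_j$ be the total download rate of piece $j$. Put $r=\sum_jr_j$ and $h=\sum_{j:d_j>0}r_j/d_j$.

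**Lemma 1.** *Under RFwPMS or RFwPSS, in every state with $N\ge1$:*

*a) $r\ge(U+\mu a)/K$;*

*b) each peer downloads at rate at most $h$;*

*c) $d$ decreases at rate at most $Kd\,(U+2\mu a+2\mu m\zeta(m))/N$;*

*d) downloads of a piece of count $a$ that cause no departure occur at rate at least $(U+\mu a)(d-a)^+/N$.*

The proof is in Appendix A.

### E. One-Club Coordinates

Fix a piece $i$. For $0\le j\le K-1$, let $y_j$ count the peers that lack $i$ and exactly $j$ other pieces. Thus $y_0$ is the size of the one-club, and the peers with $j\ge1$ are *young*. Let $Y_j=\sum_{l\ge j}y_l$, with $Y_K=0$. Sums involving these coordinates run over $1\le j\le K-1$, so that $\sum_jjy_j=\sum_jY_j$.

Let $Z=c_i$ and $\Phi=U+\mu Z$. Let $J$ be the total number of pieces lacked by the holders of $i$, so that $Z\le J\le(K-1)Z$. The variables $J,Y_1,\dots,Y_{K-1}$ change only as follows.

| Type | Event | Effect |
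|---|---|---|
| T1 | A peer arrives | Every $Y_j$ rises by 1 |
| T2 | A holder of $i$ downloads | $J$ falls by 1 |
| T3 | A peer counted in $y_j$ downloads a piece other than $i$ | $Y_j$ falls by 1 |
| T4 | A peer counted in $y_j$, $j\ge0$, downloads $i$ | $J$ rises by $j$, and $Y_1,\dots,Y_j$ fall by 1 |

Given $\nu,b>0$, define

$$b_j=(K-j)b,\qquad \alpha=\frac{\mu\lambda}{\nu U},\qquad \Lambda(\nu,b)=\frac\lambda U-1-\alpha\kappa b .$$

Then $\sum_jb_j=\kappa b$, and direct substitution gives

$$\lambda+\alpha\nu Z=\frac{\lambda}{U}\Phi,\qquad \Lambda\Big(\mu\sigma,\frac{\lambda}{\mu\sigma}\Big)=\frac{G_\sigma(\lambda)-U}{U}.\tag{2}$$

## III. Instability under Weak Suppression

**Theorem 1.** *Let $\sigma\in(0,\infty]$. Every policy with $\liminf_n\sqrt n\,w(n)\ge\sigma$ is unstable when $G_\sigma(\lambda)>U$.*

*Remark:* Work-conserving policies have $w\equiv1$, so the case $\sigma=\infty$ contains the instability result of [2].

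*Intuition:* The following heuristic explains the formula and is not used in the proofs. Suppose that a one-club of size about $N$ serves every other peer at rate $\mu\sigma/\sqrt N$. Then $y_j\approx\lambda\sqrt N/(\mu\sigma)$ for $j\ge1$. A contact offering the missing piece reaches a peer counted in $y_j$ with probability $y_j/N$. That peer then makes about $j\sqrt N/\sigma$ such contacts before it leaves. The powers of $N$ cancel, and each contact produces $R=\kappa\lambda/(\mu\sigma^2)$ further ones on average. If $R<1$, the club is served at rate $U/(1-R)$, which is below $\lambda$ exactly when $G_\sigma(\lambda)>U$.

### A. A Trapping Region

We may assume that $\sigma$ is finite. By (2), we can choose $\nu<\mu\sigma$ and $b>\lambda/\nu$ with $\Lambda(\nu,b)=2\varepsilon>0$. Choose $\eta\in(0,1)$ so that

$$\lambda+3\eta\mu Kb/\alpha<\nu(b-\eta).\tag{3}$$

Fix a piece $i$. In this section, put

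$$s=\sqrt{d_i},\qquad g_t=\alpha J-2ts\quad(t\in\{\eta,1\}),\qquad v_j=Y_j-b_js .$$

For a large constant $s_0$, let

$$\Omega=\{s\ge s_0,\ \ g_\eta\le0,\ \ v_j\le0\text{ for all }j\}.$$

In $\Omega$ we have $y_0\ge s^2-Kbs$ and $s^2\le N\le s^2+2s/\alpha$. A contact from the one-club to any peer outside it is useful and cannot deliver $i$. So, for large $s_0$, each peer outside the club downloads pieces other than $i$ at rate at least

$$\frac{\mu y_0}{N-1}\,w(N)\ge\frac\nu s .\tag{4}$$

By (1), each peer lacking $i$ downloads it at rate at most $\Phi/s^2$.

### B. Upper Bounds on Drifts

**Lemma 2.** *There is $\theta_1>0$ such that, for large $s_0$ and every $\theta\in(0,\theta_1]$, the following hold in $\Omega$, with $C$ independent of $s_0$:*

$$Qe^{\theta g_1}\le-\frac{\theta\varepsilon U}{s}e^{\theta g_1},\qquad Qe^{\theta g_\eta}\le Ce^{-\theta\eta s},\qquad Qe^{\theta v_j}\le Ce^{-\theta\eta s}.$$

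*Proof:* Up to factors $1+O(s^{-2})$, the increments of $g_t$ are:

- $-t/s$, at rate $\lambda$ (T1);
- $-\alpha$, at rate at least $\nu Z/s$ (T2);
- $\alpha j+t/s$, at rate at most $y_j\Phi/s^2$, for $0\le j\le K-1$ (T4).

Replacing the rates by these bounds can only increase the drift of $e^{\theta g_t}$. The increments $u$ are bounded, so $e^{\theta u}-1=\theta u(1+O(\theta))$. Also $y_0+Y_1=s^2$ and $\sum_jjy_j\le\kappa bs$. Therefore

$$\begin{aligned}\frac{Qe^{\theta g_t}}{e^{\theta g_t}}&\le\frac\theta s\Big[-t\lambda-\alpha\nu Z+(t+\alpha\kappa b)\Phi+O(\theta+s^{-2})\Phi\Big]\\&\le\frac\theta s\big[(1-t)\lambda-\varepsilon\Phi\big].\end{aligned}\tag{5}$$

The second line uses (2), with $\theta_1$ small and $s_0$ large. Taking $t=1$ gives the first claim.

If $g_\eta\ge-\eta s$, then $Z\ge\eta s/(\alpha K)$, so (5) with $t=\eta$ is negative for large $s_0$. Otherwise $e^{\theta g_\eta}\le e^{-\theta\eta s}$. This gives the second claim.

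The variable $v_j$ rises by at most $1$ at rate $\lambda$. It rises by at most $Kb/s$ at each download of $i$, and these occur at rate at most $\Phi\le3\eta\mu s/\alpha$. It falls by $1$ at rate at least $\nu y_j/s$, by (4). In particular, $Qe^{\theta v_j}\le Ce^{\theta v_j}$, which suffices if $v_j<-\eta s$. If $v_j\ge-\eta s$, then $y_j=Y_j-Y_{j+1}\ge(b-\eta)s$, and (3) gives

$$\frac{Qe^{\theta v_j}}{e^{\theta v_j}}\le\theta\big[\lambda+3\eta\mu Kb/\alpha-\nu(b-\eta)+O(\theta)\big]\le0$$

for small $\theta_1$. ∎

*Proof of Theorem 1:* Take $\theta=\theta_1$ and $\theta'=\theta\eta/4$, and define

$$F=e^{\theta'(g_1+2s_0)}+e^{\theta g_\eta}+\sum_je^{\theta v_j}.$$

Outside $\Omega$, some exponent is positive, so $F\ge1$. Inside $\Omega$, Lemma 2 and $g_1\ge-2s$ give

$$QF\le-\frac{\theta'\varepsilon U}{s}e^{-\theta\eta s/2}+KCe^{-\theta\eta s}<0$$

once $s_0$ is large. Let $\tau$ be the exit time from $\Omega$. Apply Dynkin's formula up to the first time that $N$ exceeds a given level, and let the level and the time horizon tend to infinity. Fatou's lemma yields

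$$\mathbb P(\tau<\infty)+\mathbb E\int_0^\tau|QF(\mathbf x(t))|\,dt\le F(\mathbf x(0)).$$

For a pure one-club of $n$ peers, $J=Y_j=0$ and $s=\sqrt n$. For large $n$ this state lies in $\Omega$ and has $F<1$, so $\tau=\infty$ with positive probability. Since $QF<0$ throughout $\Omega$, the integral bound shows that each state is visited only finitely often before $\tau$. Hence $N(t)\to\infty$ almost surely on $\{\tau=\infty\}$.

Finally, such a one-club can be reached from any state. Take $n$ so large that $w(n')>0$ for all $n'\ge n$. With positive probability, $n$ peers arrive, the seed serves all older peers until they leave, the seed gives $K-1$ pieces to one newcomer, and that newcomer passes them to the others. ∎

## IV. Stability and Scalability of RFwPMS

**Theorem 2.** *There is $\sigma_0=\sigma_0(K,\mu,U)>0$ with the following property. Suppose that for some integer $m_0\ge1$,*

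$$\zeta(m)\le\sigma_0\sqrt{\frac{\max\{1,\lambda/U\}}{m}}\qquad\text{for all }m\ge m_0.\tag{6}$$

*Then RFwPMS and RFwPSS are stable, and their steady-state expected sojourn times are at most a constant depending only on $K,\mu,U,m_0$. If $\lambda\le U/(2K^2)$, condition (6) is not needed.*

We use the Foster-Lyapunov theorem and the associated moment bound (Proposition 1 in Appendix C). By Little's law, it suffices to prove stability and $\mathbb E N\le C\lambda$.

### A. Low Load Regime

Let $\lambda\le U/(2K^2)$. Here we repeat an argument of [1]. For $V=D(D+1)$, Lemma 1a) gives

$$QV=\lambda(2KD+K^2+K)-2Dr\le\lambda K(K+1)-UD/K .$$

So the chain is stable and $\mathbb EN\le\lambda K^2(K+1)/U$.

### B. High Load Regime

Let $\lambda>U/(2K^2)$. Put $H=\sum_i(c_i+1)^{-1}$ and

$$V=H^{1/6}\cdot\prod_{i=1}^K\frac{d_i+1}{d+1}\cdot\frac{(D+A\lambda)^p}{d+1},\tag{7}$$

where $p\ge3$ and $A\ge8pK^3/U$ will be fixed below. Then $A\lambda\ge4pK$. Let $\mu_0=\min\{\mu,U\}$ and $\gamma=\mu_0/(36K)$. For $N\ge1$, define

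$$X=\frac{\lambda}{d+2}+\frac{\gamma(d+2)}N\ \ge\ 2\sqrt{\gamma\lambda/N}.\tag{8}$$

*Intuition:* If $d$ is small, arrivals reduce $1/(d+1)$ quickly. If $d$ is large, many peers can take the rarest piece without leaving, which reduces $H$. Together these give the relative decay rate $X$, of order at least $N^{-1/2}$. Sharing the mode costs a relative growth rate of order $m\zeta(m)/N$, which is of the same order when $\zeta(m)$ is of order $m^{-1/2}$. The product of the deficits pays for the growth of $H$ at departures.

**Lemma 3.** *There is $C_1=C_1(K,\mu,U)$ such that, for $N\ge1$,*

$$\frac{QV}V\le-X+C_1\frac{1+a+m\zeta(m)}N+\frac{2pK\lambda}{D+A\lambda}-\frac{p\mu_0(a+1)}{6K(D+A\lambda)} .$$

*At the empty state, $QV\le0$.*

*Proof:* An arrival leaves $H$ unchanged and increases none of the ratios $(d_i+1)/(d+1)$. Since $e^u\le1+2u$ on $[0,1]$, it gives

$$\frac{\Delta V}V\le-\frac1{d+2}+\frac{2pK}{D+A\lambda}.\tag{9}$$

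This is non-positive at the empty state.

Now consider a download of piece $j$. It multiplies $H$ by $1+\xi_+-\xi_-$, where $\xi_+,\xi_-\in[0,1]$ and at most one of them is nonzero. Apart from the factor $(d+1)^{-K-1}$, the function $V$ is multiplied by at most

$$\Big(1+\frac{\xi_+}6\Big)\Big(1-\frac{\xi_-}6\Big)\Big(1-\frac1{2d_j}\Big)\Big(1-\frac p{2(D+A\lambda)}\Big)\le2 .$$

If $d$ decreases, the remaining factor is multiplied by $(1+1/d)^{K+1}\le1+2^{K+1}/d$. For $u_1,u_2,u_3\in[0,1]$ we have $\prod_l(1-u_l)\le1-\frac13\sum_lu_l$. Hence

$$\frac{\Delta V}V\le\frac{\xi_+}6-\frac1{6d_j}-\frac{\xi_-}{18}-\frac p{6(D+A\lambda)}+\frac{2^{K+2}}d\mathbf 1\{d\text{ decreases}\}.\tag{10}$$

We sum these terms against the transition rates.

- Only departures increase $H$. By Lemma 1b), each of the $c_i$ holders of piece $i$ departs at rate at most $h$. Its departure raises the $i$th term of $H$ by $1/(c_i(c_i+1))$. So the first term contributes at most $h/6$. The second contributes exactly $-h/6$.

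- Since $H\le K/(a+1)$, each download in Lemma 1d) has $\xi_-\ge1/(K(a+2))$. Also $U+\mu a\ge\mu_0(a+2)/2$. So the third term contributes at most $-\gamma(d-a)/N=-\gamma(d+2)/N+\gamma(a+2)/N$.

- The fourth and fifth terms are bounded by Lemma 1a) and Lemma 1c), respectively.

Adding $\lambda$ times (9) proves the lemma. ∎

*Proof of Theorem 2:* Set $\sigma_0=\sqrt{\gamma U/8}\,/(KC_1)$ and $C_2=C_1m_0$. Since $\max\{1,\lambda/U\}\le2K^2\lambda/U$ and $m\le N$, condition (6) gives

$$m\zeta(m)\le m_0-1+\sigma_0K\sqrt{2\lambda N/U}.$$

By (8), the second term in Lemma 3 is then at most $C_2(a+1)/N+X/4$. Choose

$$p=\max\Big\{3,\frac{6K(K+1)C_2}{\mu_0}\Big\},\qquad A=\max\Big\{\frac{8pK^3}U,\frac{4p^2K^2}\gamma\Big\}.$$

Because $D+A\lambda\ge2\sqrt{A\lambda N}$, the third term in Lemma 3 is at most $X/4$. If $N\ge A\lambda$, then $D+A\lambda\le(K+1)N$, and the last term is at most $-C_2(a+1)/N$. Thus

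$$\frac{QV}V\le-\frac X2+C_2\frac{a+1}N\mathbf 1\{N<A\lambda\}.\tag{11}$$

Below, $C$ denotes constants depending only on $K,\mu,U,m_0$. Suppose that the last term of (11) exceeds $X/4$. Then $N<A\lambda$. Also $X<4C_2$, because $a+1\le N$. By (8),

$$d+2>\frac\lambda{4C_2},\qquad a+1>\frac{NX}{4C_2}\ge\frac{\gamma(d+2)}{4C_2}.$$

So $a+1$, $d+1$, all $d_i+1$ and $D+A\lambda$ lie between $\lambda/C$ and $C\lambda$. It follows that $V\le C\lambda^{p-7/6}$ in such states. Hence, in every nonempty state,

$$QV\le-XV/4+C\lambda^{p-7/6}.$$

On the other hand, $H\ge1/N$, $d+1\le2N$, and $(D+A\lambda)^p\ge N^{8/3}(A\lambda)^{p-8/3}$. Therefore $V\ge\frac12N^{3/2}(A\lambda)^{p-8/3}$, so $V$ has finite level-sets. Using (8) again,

$$QV\le\lambda^{p-13/6}\,(C\lambda-N/C).$$

This also holds at the empty state. Proposition 1 now gives stability and $\mathbb EN\le C^2\lambda$. ∎

## V. Stability of RFwPSS up to the Exact Threshold

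**Theorem 3.** *Let $\sigma\in(0,\infty)$, and suppose that $\limsup_m\sqrt m\,\zeta(m)\le\sigma$. Then RFwPSS is stable when $G_\sigma(\lambda)<U$.*

By (2), we can choose $\nu>\mu\sigma$, $0<b<\lambda/\nu$ and $\varepsilon\in(0,1/7)$ such that

$$\Lambda(\nu,b)\le-7\varepsilon,\qquad \mu\sigma<\nu\sqrt{1-\varepsilon}.\tag{12}$$

In this section and in Appendix B, $s=\sqrt N$. For integers $M\ge1$ and $L\ge2M$, define in the coordinates of piece $i$

$$\varphi(J)=\frac{\alpha}{2M}\big((M-J)^+\big)^2,\qquad\chi(J)=\Big(1-\frac JL\Big)^+,$$

$$u_j=\Big(b_j-\frac{Y_j}s\Big)^+,\qquad\psi=1+\frac12\sum_ju_j^2 .$$

Note that $1\le\psi\le\bar\psi:=1+K^3b^2$. Our Lyapunov function is

$$V=N+\delta D+\sum_{i=1}^Kf_i,\qquad f_i=s\big[\varphi(J)+B\chi(J)\psi\big],\tag{13}$$

with $f_i=0$ at the empty state, and

$$\delta=\frac{\varepsilon U}{K\lambda},\qquad B=\frac{2\alpha(U+\mu M)}{\lambda-\nu b}.$$

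We will fix $M$ first and $L$ second. The symbol $o(1)$ refers to $N\to\infty$ with both fixed, uniformly over the states considered.

*Intuition:* The term $\delta D$ handles states in which every piece has many holders. Near a one-club, $\psi$ rewards the build-up of young peers until $Y_j\approx b_j\sqrt N$. The term $s\varphi(J)$ then credits each new holder of the missing piece, in advance, with the departures it will cause. The factor $\chi$ turns $\psi$ off gradually as the piece spreads.

**Lemma 4.** *Let $\nu'=3K\mu\sigma$. For large $N$, the following hold whenever $a\le L$.*

*a) Each peer downloads at rate at most $\nu'/s$.*

*b) If $i$ is a rarest piece and $Y_1\le\varepsilon N$, then every other piece has count at least $(1-\varepsilon)N-L$, and each peer downloads at rate at most $\nu/s$.*

*Proof:* A peer lacking piece $j$ downloads it at rate at most $\Gamma_j\zeta(c_j-a)$. By (1), this is at most

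$$\frac1N\Big(U+2\mu L+2\mu\max_{n\le N}n\zeta(n)\Big)\le\frac{2\mu\sigma+o(1)}s .$$

This proves a). In b), the bound on the counts follows from $y_0\ge(1-\varepsilon)N-L$. Piece $i$ reaches a given peer at rate $O(1/N)$. The peer is contacted at total rate $\mu+U/N$. Any other selected piece is transferred with probability at most $(\sigma+o(1))/\sqrt{(1-\varepsilon)N}$. Now use (12). ∎

In the coordinates of piece $i$, let $q_-$ be the total rate of T2. Let $q_j$ be the rate of T4 with index $j$, and let $\ell_j$ be the total rate at which $Y_j$ falls. Define

$$\begin{aligned}E_-&=q_-\,s\big[\varphi(J-1)-\varphi(J)+B\bar\psi/L\big],\\E_+&=\sum_jq_j\,s\big[\varphi(J+j)-\varphi(J)+B(\chi(J+j)-\chi(J))\big],\\E_Y&=B\chi(J)\sum_ju_j(\ell_j-\lambda).\end{aligned}$$

**Lemma 5.** *If $J>L$, then $Qf_i=0$. If $J\le L$, then*

$$Qf_i\le E_-+E_++E_Y+o(1).\tag{14}$$

*Here $E_+\le0$. There is also a constant $C_*>0$, independent of $L$, such that $Qf_i\le E_++C_*$ for large $N$.*

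*Proof:* The function $f_i$ vanishes for $J\ge L$, and $J$ falls by at most one in a transition. This proves the first claim.

Let $J\le L$. Then $a\le L$, and Lemma 4a) applies. Regard $f_i$ as a function of $(s,J,Y)$. The derivative of $su_j^2/2$ in $s$ is $u_j^2/2+u_j(b_j-u_j)\in[0,b_j^2]$. So $f_i$ is non-decreasing in $s$, with bounded derivative. Changes of $s$ therefore contribute at most $O(\lambda/s)$ to the drift.

The derivative of $su_j^2/2$ in $Y_j$ is $-u_j$, which is $(1/s)$-Lipschitz. A change of $Y_j$ by $\pm1$ thus changes $su_j^2/2$ by at most $\mp u_j+1/(2s)$. There is no change if $Y_j\ge b_js+1$, and otherwise $\ell_j\le\nu'Y_j/s$ is bounded. So changes of $Y$ contribute at most $E_Y+o(1)$.

In each transition, change $Y$ first, then $J$, then $s$. Since $1\le\psi\le\bar\psi$ and $\chi$ is non-increasing, changes of $J$ contribute at most $E_-+E_+$. This proves (14). Monotonicity of $\varphi$ and $\chi$ gives $E_+\le0$.

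Finally, $q_-s\le\nu'J$, and $\varphi(J-1)-\varphi(J)\le\alpha\mathbf 1\{J\le M\}$ for $J\ge1$. Hence $E_-\le\nu'(\alpha M+B\bar\psi)$. If $u_j>0$, then $\ell_j\le\nu'Kb$, so $E_Y\le B\nu'K^3b^2$. Neither bound involves $L$. ∎

Appendix B completes the proof of Theorem 3 by checking the drift of $V$ in three regions.

## VI. Discussion

### A. The Best Possible Acceptance Floor

The maximum of $G_\sigma(\lambda)$ over $\lambda$ is $U\sigma^2/\sigma_*^2$. Also, $G_\sigma(2U)>U$ exactly when $\sigma>\sigma_*$.

**Corollary 1.** *Over all policies that are stable at every arrival-rate,*

$$\sup\ \liminf_{n\to\infty}\sqrt n\,w(n)=\sqrt{2K(K-1)U/\mu}.$$

*Proof:* By Theorem 1, a policy with a larger lower limit is unstable at $\lambda=2U$. For $\sigma<\sigma_*$, RFwPSS with $\zeta(m)=\min\{1,\sigma/\sqrt m\}$ is stable at every $\lambda$ by Theorem 3, and it has $w(n)\ge\zeta(n)$. ∎

The upper bound also applies to policies that are tuned to the arrival-rate $2U$. By this measure, the hardest load is twice the seed's upload rate. The floor is a worst-case guarantee, and we make no claim about the long-run fraction of refused contacts.

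### B. A Window of Instability

**Corollary 2.** *Consider RFwPSS with any $K\ge2$, or RFwPMS with $K=2$. Suppose that $\sqrt m\,\zeta(m)\to\sigma\in(0,\infty)$. If $\sigma<\sigma_*$, the network is stable for all $\lambda$. If $\sigma\ge\sigma_*$, put*

$$\lambda_\pm=\frac{2U}{1\mp\sqrt{1-\sigma_*^2/\sigma^2}}.$$

*The network is then stable for $\lambda<\lambda_-$ and for $\lambda>\lambda_+$, and unstable for $\lambda_-<\lambda<\lambda_+$.*

*Proof:* For $\sigma<\sigma_*$ we have $G_\sigma<U$ everywhere. Otherwise $\lambda_\pm$ are the roots of $G_\sigma(\lambda)=U$. Apply Theorems 1 and 3. ∎

For example, take $K=2$, $U=\mu=1$ and $\zeta(m)=\min\{1,2.5/\sqrt m\}$. Then RFwPMS is stable for $\lambda<1.25$, unstable for $1.25<\lambda<5$, and stable again for $\lambda>5$. A high arrival-rate supplies enough young peers to keep the rare piece in circulation. As $\sigma\to\infty$, the window grows to the interval $(U,\infty)$ on which rarest-first is unstable.

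### C. The Critical Sharing Factor of RFwPMS

Theorems 1 and 2 immediately give the following.

**Corollary 3.** *Consider RFwPMS with any $K\ge2$, and suppose that $\sqrt m\,\zeta(m)\to\sigma\in[0,\infty]$.*

*a) If $\sigma<\sigma_0$, the network is stable for all $\lambda$, with expected sojourn time bounded uniformly in $\lambda$.*

*b) If $\sigma_*<\sigma<\infty$, it is unstable on $(\lambda_-,\lambda_+)$. It is stable, with uniformly bounded expected sojourn time, for all sufficiently small and all sufficiently large $\lambda$.*

*c) If $\sigma=\infty$, it is unstable for every $\lambda>U$.*

Part a) includes the exponential sharing factor of [1] and every factor $(1+m)^{-\beta}$ with $\beta>1/2$. Part c) includes $0\le\beta<1/2$ and every factor bounded away from zero. We have not optimized the dependence of the sojourn-time bound on $K$, and we do not claim to improve the polynomial bound of [1] for the exponential factor.

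## VII. Conclusions

In a single swarm with one-way random contacts, stability at all arrival-rates is compatible with completing every useful contact with probability of order $N^{-1/2}$, and with no larger order. We determined the critical constant and a simple policy that approaches it. For RFwPMS, the sharing factor may decay like $m^{-1/2}$ without loss of stability or scalability, provided that its coefficient is small.

Three questions remain. We have not treated the boundary $G_\sigma(\lambda)=U$. For RFwPMS with $K\ge3$, the exponent is exact, but stability at all arrival-rates is undecided for coefficients between $\sigma_0$ and $\sigma_*$. Finally, our results do not cover the tit-for-tat links or the multiple swarms of [1].

## Appendix A: Proof of Lemma 1

Under both policies, the probability $\pi_j$ of transferring a selected piece $j$ is, in a given state, a non-increasing function of $c_j$. It equals one if $c_j=a$, and it equals $\zeta(m)$ if $c_j=a+m$.

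a) A rarest piece $i$ has $d_i\ge D/K\ge N/K$. Every contact that offers $i$ to a peer lacking it results in a transfer. So $r\ge d_i\Gamma_i$, and (1) applies.

b) Fix a nonempty uploader, possibly the seed. Let $\omega$ be the rate at which it contacts each other peer, and let $j$ be a piece of smallest count in its cache. If $d_j=0$, it uploads nothing. Otherwise, it serves any given peer at rate at most $\omega\pi_j$.

When it contacts one of the $d_j$ peers lacking $j$, it selects a piece with the same count as $j$. That piece has the same deficit and the same transfer probability. This uploader therefore contributes at least $\omega d_j\pi_j/d_j=\omega\pi_j$ to $h$. Summing over uploaders proves b).

c) The minimum deficit falls only when a piece $j$ with $d_j=d$ is downloaded. Such a piece has $c_j=a+m$, so $r_j\le d\,\Gamma_j\zeta(m)$. There are at most $K$ such pieces. Now use (1) and $\zeta\le1$.

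d) Fix a rarest piece $i$ and another piece $j$. At least $(d_j-a)^+\ge(d-a)^+$ peers lack both. When such a peer is offered $i$, it downloads a piece of count $a$ and remains in the network. Now use (1). ∎

## Appendix B: Proof of Theorem 3

Choose $M$ so that

$$\frac1M\Big(\frac{\alpha\nu}\mu+\alpha\kappa bK+\frac{\lambda K}\mu\Big)\le\varepsilon.\tag{15}$$

This fixes $B$ and $C_*$. Then choose $L\ge2M$ so that

$$\frac{\nu B\bar\psi}{\mu L}\le\varepsilon,\qquad\frac{\delta\mu L}{K^2}\ge\lambda+\varepsilon U+KC_*+1.\tag{16}$$

We always have $QN\le\lambda$ and $Q(\delta D)=\varepsilon U-\delta r$. By Lemma 5, $Qf_i\le C_*$ for every $i$ when $N$ is large. We show that $QV$ is at most a negative constant for all large $N$. Fix a rarest piece $i$ and use its coordinates.

**Case 1: $a\ge L/K$.** Lemma 1a) gives $r\ge\mu L/K^2$. By (16), $QV\le-1$.

**Case 2: $a<L/K$ and $Y_1>\varepsilon N$.** Here $J\le L-1$. The seed contacts young peers at rate at least $\varepsilon U$, and it transfers $i$ in each such contact with probability at least $1/K$. Each of these transfers lowers $\chi$ by at least $1/L$. Hence $E_+\le-\varepsilon UBs/(KL)$, and

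$$QV\le\lambda+\varepsilon U+KC_*-\frac{\varepsilon UB}{KL}\,s\le-1$$

for large $N$.

**Case 3: $a<L/K$ and $Y_1\le\varepsilon N$.** Again $J<L$. By Lemma 4b), for large $N$ every other piece $i'$ has more than $L$ holders. So $Qf_{i'}=0$, and $i$ is the unique rarest piece. Every offer of $i$ to a peer lacking it therefore transfers $i$. Consequently,

$$q_j\ge y_j\Phi/s^2,\qquad Q(N+\delta D)\le\lambda-y_0\Gamma_i+\varepsilon U\le\lambda-\Phi+3\varepsilon\Phi.\tag{17}$$

Put $\rho=(1-J/M)^+$, so that $\varphi'(J)=-\alpha\rho$. We bound the three terms of (14).

First, $q_-s\le\nu Z\le\nu\Phi/\mu$ and $\varphi(J-1)-\varphi(J)\le\alpha(\rho+1/M)$. With (16), this gives

$$E_-\le\rho\alpha\nu Z+\frac{\alpha\nu}{\mu M}\Phi+\varepsilon\Phi.\tag{18}$$

Second, convexity gives $\varphi(J+j)-\varphi(J)\le-j\alpha(\rho-K/M)^+$. Also $\sum_jjy_j/s=\sum_jY_j/s\ge\kappa b-\sum_ju_j$. Dropping the non-positive terms in $\chi$ and using (17), we get

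$$E_+\le-\rho\alpha\kappa b\,\Phi+\frac{\alpha\kappa bK}M\Phi+\rho\alpha\Phi\sum_ju_j.\tag{19}$$

Third, put $u_K=0$. If $u_j>0$, then $Y_j/s=b_j-u_j$ and $Y_{j+1}/s\ge b_{j+1}-u_{j+1}$. Since $\Gamma_i=O(1/N)$, Lemma 4b) gives

$$\ell_j\le\frac{\nu y_j}s+Y_j\Gamma_i\le\nu(b-u_j+u_{j+1})+o(1).$$

Because $\sum_ju_ju_{j+1}\le\sum_ju_j^2$, it follows that

$$E_Y\le-B\chi(J)(\lambda-\nu b)\sum_ju_j+o(1).\tag{20}$$

If $\rho>0$, then $J<M$, so $\chi(J)\ge1/2$ and $\Phi\le U+\mu M$. By the choice of $B$, the terms containing $\sum_ju_j$ in (19) and (20) then have a non-positive sum. The same is clear if $\rho=0$.

Add (17)–(20), and take $N$ so large that the $o(1)$ terms total at most $\varepsilon U\le\varepsilon\Phi$. We obtain

$$QV\le\lambda-\Phi+\rho\alpha(\nu Z-\kappa b\Phi)+\frac1M\Big(\frac{\alpha\nu}\mu+\alpha\kappa bK\Big)\Phi+5\varepsilon\Phi .$$

By (2) and (12),

$$\begin{aligned}\lambda-\Phi+\rho\alpha(\nu Z-\kappa b\Phi)&=(1-\rho)\lambda-(1-\rho)\Phi+\rho\Lambda(\nu,b)\Phi\\&\le(1-\rho)\lambda-7\varepsilon\Phi .\end{aligned}$$

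Finally, $1-\rho\le J/M\le K\Phi/(\mu M)$. So (15) yields $QV\le-\varepsilon\Phi\le-\varepsilon U$.

Thus $QV\le-\min\{1,\varepsilon U\}$ outside a finite set. Since $V\ge N$, its level-sets are finite, and Proposition 1 gives positive recurrence. ∎

## Appendix C: Foster-Lyapunov Theorem

Our chains are non-explosive, because $N$ grows only through Poisson arrivals. We use the following standard result; see [9] and [1, Appendix F].

**Proposition 1.** *Consider an irreducible, non-explosive continuous-time Markov chain on a countable state space, with finitely many transitions out of each state.*

*a) If $V\ge0$ has finite level-sets and $QV\le-\epsilon<0$ outside a finite set, the chain is positive recurrent.*

*b) If the chain is positive recurrent and $QV\le g-f$ everywhere, for non-negative functions $V,f,g$, then $\mathbb Ef\le\mathbb Eg$ in steady state.*
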